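# Two-stage distributionally robust Cournot–Nash competition with ordered scenarios: Which ambiguity sets make the equilibrium unique and computable

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two-stage distributionally robust Cournot–Nash competition is studied for any number of asymmetric firms, each with its own ambiguity set. We make the usual concavity assumptions and suppose that the scenarios are ordered from bad to good, as they are for linear demand with a random intercept. An ambiguity set is called *regular* if it has a least element for first-order stochastic dominance. We prove three results. (i) If all sets are regular, the equilibrium is unique, although the associated variational inequality need not be monotone. With finitely many scenarios it is found by bisection, and in linear-quadratic markets it is found exactly in strongly polynomial time. (ii) For *every* irregular set on finitely many scenarios, there is a market in which one firm with that set causes multiple equilibria. With only one irregular firm, an approximate equilibrium of a linear-quadratic market is still computable in polynomial time, provided that worst-case expectations are. (iii) For *every* such set, two firms with copies of it make equilibrium computation PPAD-hard in linear-quadratic markets with capacity bounds, when the accuracy is given in binary. Total-variation balls and conditional value-at-risk sets are regular. Kullback–Leibler balls in general are not.

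**Keywords** — Two-stage distributionally robust Nash games; Cournot–Nash competition; Uniqueness of equilibrium; Stochastic dominance; PPAD

**Mathematics Subject Classification 2020** — 91A15 · 90C33 · 90C17 · 68Q17

## 1 Introduction

In many industries, firms build capacity before demand is known and compete in quantities afterwards. If the firms share one probability distribution and demand is linear, the equilibrium conditions form a monotone two-stage stochastic variational inequality. Discrete approximation and progressive hedging are well understood for such problems [3, 16, 23]. Uniqueness results for risk-neutral capacity games are given in [11, 20].

Hori and Yamashita [14] studied the competition in which each firm maximizes its worst-case expected profit over its own ambiguity set. They discussed existence, and computed equilibria under Kullback–Leibler (KL) ambiguity by a method without a convergence proof. They left two problems open: to find an efficient and globally convergent algorithm, and to treat continuous distributions and their discretization.

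The difficulty is that different firms weight the scenarios differently. This destroys monotonicity, even when the weights are fixed (Example A.1). The same difficulty arises for risk-averse investors in incomplete markets [6, 7], where several equilibria can occur [1, 10]. Best-response methods for risk-averse two-stage games converge under a diagonal dominance condition [21], which restricts the interaction between the players. PPAD-hardness is known for routing games with player-specific costs [17] and for network Cournot games with demand of degree at least four [13]. To our knowledge, it was not known which ambiguity sets guarantee a unique equilibrium of the single-market capacity game, or how hard that equilibrium is to compute.

We answer both questions when the scenarios are ordered. This covers linear demand with a random intercept and a class of nonlinear demands (Proposition 2.4). It does not cover independent shocks to intercept and slope, which are used in the experiments of [14]. The answer depends on how many firms have an *irregular* ambiguity set, that is, one with no stochastically least element.

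Table 1: Results for ordered scenarios and any number of regular firms

| Irregular firms | Equilibrium | Computation in linear-quadratic markets |
|---|---|---|
| None | unique (Theorem 3.4) | exact, strongly polynomial (Theorem 4.2) |
| One | can be nonunique, for every finite irregular set (Theorem 5.3) | polynomial in the input length and $\log(1/\varepsilon)$, if the set is tractable (Theorem 4.4) |
| Two | can be nonunique | PPAD-hard with capacity bounds and $\varepsilon$ in binary, for every finite irregular set (Theorem 5.6) |

Here "finite" refers to the number of scenarios. The contributions are the following.

- For regular sets, we prove uniqueness, convergence of discrete approximations, and global convergence of a bisection method. No bound is placed on the number of firms or on their disagreement. This solves both problems of [14] for this class of markets.
- We show that regularity cannot be weakened on a finite scenario set. As a consequence, the sets that guarantee uniqueness for every additive demand shock are exactly the cores of supermodular capacities (Corollary 5.4).
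- We show that the threshold for efficient computation lies between one and two irregular firms. Unless PPAD is solvable in polynomial time, there is no polynomial-time algorithm in the sense of Table 1 for KL balls of any fixed positive radius (Corollary 5.7).

Several tools are borrowed. Replacing an ambiguity set by its least element is familiar for a single decision maker; see, for example, [27]. Reducing a static Cournot game to an equation in total output is classical [26]. Our algorithm nests such equations across scenarios and is close in spirit to the method of [9] for Hessenberg complementarity problems. We also use parametric search [18] and the hardness of two-dimensional fixed points [5, 19]. Theorem 5.3 is a maximal domain theorem in the style of [12], and Table 1 parallels the results on the rank of bimatrix games [2, 19].

Section 2 describes the model. Section 3 proves uniqueness, and Section 4 gives the algorithms. Section 5 treats irregular sets, and Section 6 concludes. Three examples appear in Appendix A.

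**Notations:** We write $[t]_+=\max(t,0)$ and $\langle t\rangle=\min([t]_+,1)$. The normal cone of $X$ at $x$ is $\mathcal N_X(x)$. For distributions on a compact subset of $\mathbb R$, $P\preceq P'$ means that $\mathbb E_P[f]\le\mathbb E_{P'}[f]$ for all nondecreasing $f$. A firm has a *point forecast* if its ambiguity set consists of one Dirac measure.

## 2 Two-stage distributionally robust Cournot–Nash competition

### 2.1 Model and definition of equilibrium

Let $\Xi\subset\mathbb R$ be a nonempty compact set of scenarios. Firm $j\in\{1,\dots,N\}$ chooses a capacity $x_j\in X_j=[l_j,u_j]\subset[0,\infty)$ at cost $\theta_j(x_j)$. After $\xi$ is observed, it produces $y_j\in[0,x_j]$ at cost $H_j(y_j,\xi)$. The price is $p(q,\xi)$, where $q=\sum_jy_j$. Put $X=\prod_jX_j$. The following assumption, which is close to Assumptions 4.1 and 4.2 of [14], holds throughout.

**Assumption 2.1.** *For all $j$:*

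(a) *$p$ is twice continuously differentiable in $q\ge0$, the functions $p$ and $p_q$ are jointly continuous, $p_q<0$, and $p_q+qp_{qq}\le0$;*

(b) *$H_j(\cdot,\xi)$ is convex and differentiable on $[0,\infty)$, and $H_j$ and $H_j'$ are jointly continuous;*

(c) *$\theta_j$ is convex and continuously differentiable, and either $\theta_j$ is strictly convex or $\theta_j'>0$;*

(d) *the ambiguity set $\mathscr P_j$ is a nonempty, convex and weakly compact set of distributions on $\Xi$.*

The marginal profit of firm $j$ is

$$G_j(y,q,\xi)=p(q,\xi)+y\,p_q(q,\xi)-H_j'(y,\xi),\qquad 0\le y\le q. \tag{1}$$

For $y\ge0$ and any real $q<y$, set $G_j(y,q,\xi)=G_j(y,y,\xi)$. By (a), $p_q+yp_{qq}\le0$ for $0\le y\le q$. Hence $G_j$ is continuous, strictly decreasing in $y$, and nonincreasing in $q$.

Define the *idle capacity* $I_j(t,q,\xi)$ as the length of the interval $\{y\in[0,t]:G_j(y,q,\xi)<0\}$. It is continuous, and nondecreasing in $t$ and $q$. Each profit is strictly concave in the firm's own output. Therefore $y$ is a second-stage Nash equilibrium with total output $q$ if and only if $y_j=x_j-I_j(x_j,q,\xi)$ for all $j$ and

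$$q+\sum_jI_j(x_j,q,\xi)=\sum_jx_j. \tag{2}$$

The left side is a continuous increasing bijection of $\mathbb R$ as a function of $q$. Thus the second-stage equilibrium $y(x,\xi)$ and its total $q(x,\xi)$ exist, are unique, and are continuous. Put $q_{-j}=q-y_j$.

If firm $j$ chooses capacity $t$ while its rivals keep their output plans, its recourse value and its objective are

$$Q_j(t;x,\xi)=\max_{0\le y\le t}\{p(y+q_{-j}(x,\xi),\xi)\,y-H_j(y,\xi)\}, \tag{3}$$

$$\Theta_j(t;x)=\min_{P\in\mathscr P_j}\mathbb E_P[Q_j(t;x,\xi)]-\theta_j(t). \tag{4}$$

Both are concave in $t$.

**Definition 2.2.** *A profile $x\in X$ is an $\varepsilon$-equilibrium if $\Theta_j(x_j;x)\ge\Theta_j(t;x)-\varepsilon$ for all $j$ and $t\in X_j$. It is an equilibrium if this holds with $\varepsilon=0$.*

Thus $x$ is an equilibrium exactly when $(x,y(x,\cdot))$ is a two-stage distributionally robust Nash equilibrium in the sense of [14].

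The operating profit of firm $j$ is $\pi_j(x,\xi)=Q_j(x_j;x,\xi)$, and its shadow price of capacity is

$$\lambda_j(x,\xi)=[G_j(x_j,q(x,\xi),\xi)]_+ .$$

The derivative of (3) in $t$ is the continuous function $[G_j(t,t+q_{-j},\xi)]_+$. At $t=x_j$ it equals $\lambda_j$: this is clear if $y_j=x_j$, and both vanish otherwise. A firm with $\lambda_j>0$ has no idle capacity.

### 2.2 Ordered scenarios and regular ambiguity sets

**Definition 2.3.** *The scenarios are* ordered *if, for all $x\in X$, all $j$, and all $\xi<\tilde\xi$:*

(O1) *$\lambda_j(x,\xi)\le\lambda_j(x,\tilde\xi)$;*

(O2) *$\pi_j(x,\xi)\le\pi_j(x,\tilde\xi)$, with strict inequality if $x_j>0$ and (O1) is strict.*

**Proposition 2.4.** *Suppose that the costs $H_j$ do not depend on $\xi$ and that*

$$p(q,\xi)=\alpha(\xi)-g(\beta(\xi)q).$$

*Here $\alpha$ is nondecreasing, $\beta$ is positive and nonincreasing, $g'>0$, $g''\le0$, and $tg'(t)$ is nondecreasing. Then the scenarios are ordered.*

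*Proof.* Fix $x$ and $\xi<\tilde\xi$, and mark equilibrium values at $\tilde\xi$ with a tilde. Let $t=\beta q$, $s=\beta g'(t)$ and $z_j=sy_j$, so that $\sum_jz_j=tg'(t)$. The second-stage optimality conditions and the convexity of $H_j$ give

$$\tilde y_j>y_j\ \Rightarrow\ \tilde p-p\ge\tilde z_j-z_j,\qquad \tilde y_j<y_j\ \Rightarrow\ \tilde p-p\le\tilde z_j-z_j. \tag{5}$$

For fixed $(y,q)$, the function $G_j$ is nondecreasing in $\xi$, because $g(\beta q)$ and $\beta q\,g'(\beta q)$ are nonincreasing in $\xi$. By (2), $\tilde q\ge q$. We also have $\tilde s\le s$. If $\tilde t\ge t$, this follows from the concavity of $g$. If $\tilde t<t$, it follows from $s=tg'(t)/q$.

Suppose that $\tilde p\le p$. Then $\tilde t\ge t$, so $\sum_j\tilde z_j\ge\sum_jz_j$. On the other hand, $\tilde z_j\le z_j$ for each $j$: use (5) if $\tilde y_j>y_j$, and $\tilde s\le s$ otherwise. Hence $\tilde z=z$. If $\tilde p<p$, then $\tilde t>t$ and $\tilde q>q$, so some $\tilde y_j>y_j$, which contradicts (5). We conclude that $\tilde p\ge p$, and that equality forces $\tilde z=z$.

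Now (5) gives $\tilde y_j\ge y_j$ for all $j$. Since $\lambda_j=[p-sx_j-H_j'(x_j)]_+$, (O1) holds. Moreover,

$$\tilde\pi_j-\pi_j=(\tilde p-p)y_j+\int_{y_j}^{\tilde y_j}(\tilde p-H_j'(y))\,dy\ \ge0,$$

because the integrand is at least $\tilde s\tilde y_j>0$ when $\tilde y_j>y_j$. Finally, let $x_j>0$, $\tilde\lambda_j>0$ and $\tilde\pi_j=\pi_j$. Then $y_j=\tilde y_j=x_j$ and $\tilde p=p$. It follows that $\tilde z_j=z_j$ and $\tilde\lambda_j=\lambda_j$. This proves (O2). □

**Definition 2.5.** *An ambiguity set $\mathscr P$ is* regular *if it contains a distribution $P$ with $P\preceq P'$ for all $P'\in\mathscr P$. Otherwise it is* irregular.

**Remark 2.1.** Let $P_0$ be a nominal distribution with distribution function $F_0$. The following sets are regular; we list the distribution function of the least element on $[\min\Xi,\max\Xi]$.

- Total-variation and Kolmogorov balls of radius $\rho$: $\min(F_0+\rho,1)$.
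- Contamination sets of weight $\rho$: $(1-\rho)F_0+\rho$.
- Conditional value-at-risk (CVaR) sets $\{P:P\le P_0/\rho\}$: $\min(F_0/\rho,1)$.
- $\infty$-Wasserstein balls of radius $\rho$ on an interval: $F_0(\cdot+\rho)$.

**Remark 2.2.** A set with a prescribed mean and more than one element is irregular. So is the KL ball of radius $\rho$ around a distribution $P_0$ with support $\{1,\dots,d\}$, if $d\ge3$ and $0<\rho<-\log P_0(1)$. Indeed, for strictly increasing $f$, the unique minimizer of $\mathbb E_P[f]$ over the ball is proportional to $P_0e^{-\tau f}$ for some $\tau\in(0,\infty)$ [15]. Since $d\ge3$, no distribution has this form for every such $f$.

## 3 Uniqueness of equilibrium under regular ambiguity sets

In this section the scenarios are ordered. We first remove the minimization over distributions.

**Lemma 3.1.** *Let $\mathscr P_j$ have a least element $P_j$, and let $x\in X$. Then $x_j$ maximizes $\Theta_j(\cdot;x)$ on $X_j$ if and only if*

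$$0\in\theta_j'(x_j)-\mathbb E_{P_j}[\lambda_j(x,\xi)]+\mathcal N_{X_j}(x_j). \tag{6}$$

*Proof.* By (O2), $P_j$ attains the minimum in (4) at $t=x_j$. Let $P$ be any minimizer. The quantile coupling gives random variables $\xi\le\tilde\xi$ with laws $P_j$ and $P$. Their expected profits agree, so $\pi_j(x,\xi)=\pi_j(x,\tilde\xi)$ almost surely. By (O1) and (O2), $\mathbb E_P[\lambda_j]\ge\mathbb E_{P_j}[\lambda_j]$, with equality if $x_j>0$.

By Danskin's theorem [4], the right derivative of $\Theta_j(\cdot;x)$ at $x_j$ is the minimum of $\mathbb E_P[\lambda_j]-\theta_j'(x_j)$ over the minimizers $P$. If $x_j>0$, the left derivative is the corresponding maximum. Both equal $\mathbb E_{P_j}[\lambda_j]-\theta_j'(x_j)$, and concavity gives the claim. □

The distributions $P_j$ in (6) are arbitrary and differ across firms, so (6) need not be a monotone variational inequality. We use a comparison argument instead.

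For a continuous $\hat q:\Xi\to\mathbb R$ and a finite measure $\mu\ge0$ on $\Xi$, put

$$\varphi_j(t;\hat q,\mu)=\theta_j'(t)-\int[G_j(t,\hat q(\xi),\xi)]_+\,d\mu(\xi).$$

**Lemma 3.2.** *The inclusion $0\in\varphi_j(t;\hat q,\mu)+\mathcal N_{X_j}(t)$ has a unique solution $C_j(\hat q,\mu)$. If $t=C_j(\hat q,\mu)$ and $\varphi_j(t;\hat q',\mu')\le\varphi_j(t;\hat q,\mu)$, then $t\le C_j(\hat q',\mu')$. In particular, $C_j$ is nonincreasing in $\hat q$ and nondecreasing in $\mu$.*

*Proof.* The function $\varphi_j$ is continuous and nondecreasing in $t$, so a solution exists. Suppose that $\varphi_j$ has two zeros. Between them, both $\theta_j'$ and the integral are constant, and their common value is positive by Assumption 2.1(c). But the integral is strictly decreasing wherever it is positive. So $\varphi_j$ has at most one zero.

Let $t$ and $t'$ be solutions for the two sets of data, and suppose that $t'<t$. Then

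$$0\le\varphi_j(t';\hat q',\mu')\le\varphi_j(t;\hat q',\mu')\le\varphi_j(t;\hat q,\mu)\le0,$$

which gives two zeros. This proves the comparison, and taking equal data proves uniqueness. □

Condition (6) says that $x_j=C_j(q(x,\cdot),P_j)$. The next lemma is the central step.

**Lemma 3.3.** *Let $x$ and $\tilde x$ satisfy (6) for all $j$, with distributions $P_j$ and $\tilde P_j$ respectively, where $P_j\preceq\tilde P_j$. If $\sum_jx_j\ge\sum_j\tilde x_j$, then $x=\tilde x$.*

*Proof.* Write $q=q(x,\cdot)$, $\tilde q=q(\tilde x,\cdot)$ and $B_j=\{\xi:\lambda_j(x,\xi)>0\}$. By (O1), each $B_j$ is an upper set. If $q\ge\tilde q$ on $B_j$, then

$$\mathbb E_{P_j}[\lambda_j(x,\xi)]\le\mathbb E_{\tilde P_j}[\lambda_j(x,\xi)]\le\mathbb E_{\tilde P_j}\big[[G_j(x_j,\tilde q(\xi),\xi)]_+\big].$$

Lemma 3.2 therefore gives

$$q\ge\tilde q\ \text{ on }B_j\quad\Longrightarrow\quad x_j\le\tilde x_j. \tag{7}$$

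Suppose that $Z=\{\xi:q(\xi)<\tilde q(\xi)\}$ is nonempty. Choose $\xi\in Z$ that lies in as many of the sets $B_j$ as possible. We claim that

$$I_j(x_j,q(\xi),\xi)\le I_j(\tilde x_j,\tilde q(\xi),\xi)\quad\text{for all }j. \tag{8}$$

If $\xi\in B_j$, the left side is zero. If $\xi\notin B_j$, every point of $B_j$ exceeds $\xi$ and thus lies in more of the sets than $\xi$ does. Hence $B_j\cap Z=\emptyset$, and $x_j\le\tilde x_j$ by (7). The monotonicity of $I_j$ gives (8).

Summing (8) and using (2), we get $\sum_jx_j<\sum_j\tilde x_j$, a contradiction. So $Z$ is empty, and $x\le\tilde x$ by (7). The hypothesis on the sums forces equality. □

**Theorem 3.4.** *Suppose that the scenarios are ordered and that all ambiguity sets are regular.*

(i) *There is exactly one equilibrium $x^*$.*

(ii) *If some of the sets are replaced by larger regular sets, then either the equilibrium is unchanged or total capacity strictly decreases.*

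(iii) *If regular sets $\mathscr P_j^\nu$ have least elements $P_j^\nu\to P_j$ weakly, where $P_j$ is the least element of $\mathscr P_j$, then their equilibria converge to $x^*$.*

*Proof.* By Lemma 3.1, the equilibria are the solutions of the continuous variational inequality (6) on the compact box $X$. A solution exists. Given two solutions, apply Lemma 3.3 with $x$ the one of larger total capacity. This proves (i).

Enlarging a set lowers its least element. Lemma 3.3, with $x$ the new equilibrium, gives (ii).

For (iii), $\lambda_j$ is uniformly continuous on $X\times\Xi$. Hence every cluster point of the equilibria satisfies (6), and it equals $x^*$ by (i). □

Part (iii) justifies discretization of continuous distributions. Let $\kappa_\nu:\Xi\to\Xi$ be nondecreasing maps with finite range that converge uniformly to the identity. The closure of the image of $\mathscr P_j$ under $\kappa_\nu$ is regular. Its least element is the image of $P_j$, which converges weakly to $P_j$.

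## 4 Solution method under discrete probability distributions

Let $\Xi=\{1,\dots,K\}$ be ordered, and let $P_j$ be the least element of $\mathscr P_j$.

### 4.1 A backward sweep

The method guesses total capacity $S$ and then moves from the best scenario to the worst. A firm with idle capacity in scenario $k$ has a zero shadow price in all scenarios up to $k$. Its capacity is therefore determined by the scenarios already visited. The other firms contribute nothing to the left side of (2).

**Algorithm 1** (Backward sweep)

*Input:* $S\in\mathbb R$. *Output:* $\hat x^0(S)\in X$ and $\Phi(S)$.

1. Let $\hat x_j^K$ minimize $\theta_j$ on $X_j$, for each $j$.
2. For $k=K,\dots,1$:
   - solve $\hat q_k+\sum_jI_j(\hat x_j^k,\hat q_k,k)=S$ for $\hat q_k$;
   - set $\hat x_j^{k-1}=C_j(\hat q,P_j|_{\{k,\dots,K\}})$ for each $j$.
3. Set $\Phi(S)=S-\sum_j\hat x_j^0$.

The restricted measures are not renormalized, and $\hat x^{k-1}$ depends only on $\hat q_k,\dots,\hat q_K$.

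**Theorem 4.1.** *Suppose that the scenarios are finite and ordered and that all sets are regular. Let $S^*=\sum_jx_j^*$. Then $\Phi$ is continuous and strictly increasing, $\Phi(S^*)=0$, and*

$$|S-S^*|+\|\hat x^0(S)-x^*\|_1=|\Phi(S)|\quad\text{for all }S. \tag{9}$$

*In particular, bisection on $\Phi$ over $[\sum_jl_j,\sum_ju_j]$ converges to the equilibrium.*

*Proof.* Each step has a unique, locally bounded solution and continuous data. So all quantities are continuous in $S$.

We show by downward induction that $\hat x^k$ is nonincreasing and $\hat q_k$ is nondecreasing in $S$. If $\hat q_{k+1},\dots,\hat q_K$ are nondecreasing, then $\hat x^k$ is nonincreasing by Lemma 3.2. The monotonicity of $I_j$ then shows that $\hat q_k$ is nondecreasing. Hence $\Phi$ is strictly increasing.

Now take $S=S^*$ and write $q^*=q(x^*,\cdot)$. Suppose that $\hat q=q^*$ on $\{k+1,\dots,K\}$. By Lemma 3.2, $\hat x_j^k\le x_j^*$. If $\lambda_j(x^*,k)=0$, then (O1) shows that the scenarios $1,\dots,k$ contribute nothing to (6), and so $\hat x_j^k=x_j^*$. If $\lambda_j(x^*,k)>0$, then

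$$0\le I_j(\hat x_j^k,q_k^*,k)\le I_j(x_j^*,q_k^*,k)=0.$$

In both cases $I_j(\hat x_j^k,q_k^*,k)=I_j(x_j^*,q_k^*,k)$, and (2) gives $\hat q_k=q_k^*$. By induction $\hat q=q^*$, so $\hat x^0(S^*)=x^*$ and $\Phi(S^*)=0$.

Finally, $\Phi(S)=(S-S^*)+\sum_j(x_j^*-\hat x_j^0(S))$, and all these terms have the same sign. This proves (9). □

### 4.2 Linear-quadratic markets

A market is *linear-quadratic* if

$$p(q,k)=\alpha_k-\beta_kq,\qquad H_j(y)=\tfrac12\eta_jy^2+\zeta_jy,\qquad\theta_j(t)=\tfrac12a_jt^2+b_jt,$$

where $\alpha_1\le\dots\le\alpha_K$, $\beta_1\ge\dots\ge\beta_K>0$, $\eta_j\ge0$ and $a_j>0$. Its scenarios are ordered by Proposition 2.4. In statements about running time, the data and the least elements are rational, of total length $\mathcal L$.

In such a market, $I_j$ and $t-I_j$ are 1-Lipschitz in $t$ and in $q$. By (2), $y(x,k)$ is $(N+1)$-Lipschitz in $x$ for the maximum norm.

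**Theorem 4.2.** *The equilibrium of a linear-quadratic market with regular ambiguity sets, given by their least elements, can be computed exactly in strongly polynomial time.*

*Proof.* Each step of Algorithm 1 solves an increasing piecewise affine equation in one unknown, possibly followed by projection onto $X_j$. The equation has $O(N+K)$ candidate breakpoints, which are affine in earlier quantities, and its possible slopes do not depend on $S$. The sweep can therefore be run with $T=\mathrm{poly}(N,K)$ operations, in which quantities that depend on $S$ are only added, compared, and multiplied by numbers independent of $S$.

Following [18], run it at the unknown $S^*$, storing each quantity as an affine function of $S^*$. Each nontrivial comparison asks for the sign of $S^*-S_0$ for a known rational $S_0$. One ordinary sweep answers this through the sign of $\Phi(S_0)$. If some $\Phi(S_0)$ is zero, we are done. Otherwise we obtain affine expressions for $\Phi$ and $\hat x^0$ that are valid near $S^*$. The slope of $\Phi$ is at least one, so they determine $S^*$ and $x^*$. This takes $O(T^2)$ operations.

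For fixed outcomes of the comparisons, the $\hat q_k$ and $\hat x_j^k$ solve a nonsingular triangular system whose size and coefficients have polynomial length. By Cramer's rule, all intermediate numbers have polynomial length. □

**Lemma 4.3.** *In a linear-quadratic market with regular sets, the equilibrium is a $\Gamma$-Lipschitz function of $(b,l,u)$ for the maximum norm, where*

$$\Gamma=(\kappa(N+1))^{K+1},\qquad\kappa=1+(1+\beta_1)/\min_ja_j.$$

*Proof.* Change $(b,l,u)$ by at most $\delta$, and run both sweeps at the old $S^*$. Then $\hat x^K$ changes by at most $\kappa\delta$. In step 2 the changes satisfy

$$|\Delta\hat q_k|\le N\|\Delta\hat x^k\|_\infty,\qquad|\Delta\hat x_j^{k-1}|\le\max\Big\{\delta,\ \big(\delta+\beta_1\max_{k'\ge k}|\Delta\hat q_{k'}|\big)/a_j\Big\}.$$

By induction, $\|\Delta\hat x^0\|_\infty\le\Gamma\delta/(N+1)$. The new value of $|\Phi(S^*)|$ is thus at most $N\Gamma\delta/(N+1)$. Applying (9) to the new market gives the claim. □

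Call an ambiguity set *tractable* if $\min_P\mathbb E_P[f]$ can be computed to within $\delta$ in time polynomial in the length of $f$ and in $\log(1/\delta)$.

**Theorem 4.4.** *Consider a linear-quadratic market in which $\mathscr P_1$ is tractable and all other sets are regular. An $\varepsilon$-equilibrium can be computed in time polynomial in $\mathcal L$ and $\log(1/\varepsilon)$.*

*Proof.* For $t\in X_1$, let $x(t)$ be the equilibrium of the market in which $X_1=\{t\}$ and $\mathscr P_1$ is any singleton. At $x(t)$, firms $2,\dots,N$ are optimal in the original market. By Theorem 4.2 and Lemma 4.3, $x(t)$ is computable in polynomial time and is $\Gamma$-Lipschitz in $t$.

The function $\Theta_1(t';x)$ is $a_1$-strongly concave in $t'$. It is $M$-Lipschitz in $(t',x)$ for some $M=2^{\mathrm{poly}(\mathcal L)}$. Hence the maximizer $\psi(t)$ of $\Theta_1(\cdot;x(t))$ on $X_1$ is $\frac12$-Hölder in $t$, with constant $2^{\mathrm{poly}(\mathcal L)}$. Ternary search computes it to within any $\delta$ in time polynomial in $\mathcal L$, the length of $t$, and $\log(1/\delta)$.

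We have $\psi(l_1)\ge l_1$ and $\psi(u_1)\le u_1$. Bisect while keeping $\psi(t)\ge t-\delta$ at the left endpoint and $\psi(t)\le t+\delta$ at the right endpoint. With $\delta=\varepsilon/(2M)$, polynomially many steps give a point with $|\psi(t)-t|\le\varepsilon/M$. Then $x(t)$ is an $\varepsilon$-equilibrium. □

## 5 Irregular ambiguity sets

Throughout this section, $\mathscr P$ is an arbitrary irregular ambiguity set on $\{1,\dots,d\}$. All markets constructed below are linear-quadratic, with $\beta_k=1$ and $\eta_j=0$.

### 5.1 Two constructions

The investment of a regular firm depends only on the scenarios in which its capacity binds. We first show that an irregular firm can be made to react to scenarios in which its capacity is slack.

Consider a firm with set $\mathscr P$ and zero production cost that faces the residual inverse demand $r_k-y$ in scenario $k$. Let $Q(t,r_k)=\max_{0\le y\le t}(r_k-y)y$. For $a,b>0$, its best capacity

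$$R(r)=\arg\max_{t\ge0}\Big\{\min_{P\in\mathscr P}\sum_kP_kQ(t,r_k)-\tfrac12at^2-bt\Big\}$$

is unique and continuous in $(r,a,b)$.

**Lemma 5.1.** *There are $m\in\{3,\dots,d\}$, numbers $a,b>0$, and a positive strictly increasing vector $\bar r$ with the following properties. The capacity $\bar x=R(\bar r)$ satisfies $\bar r_{m-1}<2\bar x<\bar r_m$. Moreover, there are vectors $r$ arbitrarily close to $\bar r$ such that $r_k=\bar r_k$ for $k\ge m-1$ and $R(r)\ne\bar x$.*

*Proof.* Let $T_k(P)=P(\{k,\dots,d\})$. If $f$ has increments $\Delta_k=f_k-f_{k-1}$, then $\mathbb E_P[f]=f_1+\sum_{k=2}^dT_k(P)\Delta_k$. Put

$$V(\Delta)=\min_{P\in\mathscr P}\sum_{k=2}^dT_k(P)\Delta_k .$$

This concave function is differentiable on a dense subset $\mathcal D$ of the open positive orthant. At $\Delta\in\mathcal D$ the minimizing $P$ is unique, and $T(P)=\nabla V(\Delta)$. Let $W=\nabla V(\mathcal D)$. By continuity, $V(\Delta)=\inf_{T\in W}T^\top\Delta$ for all $\Delta\ge0$.

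If $W$ were a single point, the corresponding distribution would be a least element of $\mathscr P$. So there is a largest $m$ such that the coordinate $T_m$ is not constant on $W$. On the orthant, $V$ is then a positively homogeneous function of $(\Delta_2,\dots,\Delta_m)$ plus a linear function of the remaining coordinates. Scaling the former coordinates or changing the latter affects neither membership in $\mathcal D$ nor the gradient. We can therefore choose $\Delta^0,\Delta^1\in\mathcal D$ that agree in all coordinates $k\ge m$ and whose minimizers satisfy $T_m(P^0)>T_m(P^1)$. Since $\Delta^0\ne\Delta^1$, we have $m\ge3$.

Choose positive vectors $f^0,f^1$ with these increments and with $f^0_k=f^1_k=:f_k$ for $k\ge m-1$. The function

$$z\mapsto\sum_{k\ge m}(P^0_k-P^1_k)(f_k-z)$$

is affine and nonconstant. Choose $\bar x>0$ such that $\bar x^2\in(f_{m-1},f_m)$ is not its zero. For $i=0,1$, put

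$$r^i_k=2\sqrt{f^i_k}\quad(k<m),\qquad r^i_k=\bar x+f_k/\bar x\quad(k\ge m).$$

These vectors are strictly increasing, $r^i_{m-1}<2\bar x<r^i_m$, and $Q(\bar x,r^i_k)=f^i_k$. By Danskin's theorem, the worst-case operating profit at $r^i$ has derivative

$$\mu^i=\sum_{k\ge m}P^i_k(f_k-\bar x^2)/\bar x$$

at $t=\bar x$. We have $\mu^0>0$ and $\mu^0\ne\mu^1$. Choose $a,b>0$ with $a\bar x+b=\mu^0$. Then $R(r^0)=\bar x\ne R(r^1)$. Let $\bar r$ be the last point of the segment from $r^0$ to $r^1$ at which $R=\bar x$. □

The prices at $\bar r$ are $\bar p_k=\bar r_k/2$ for $k<m$ and $\bar p_k=\bar r_k-\bar x$ for $k\ge m$. They satisfy

$$0<\bar p_1<\dots<\bar p_{m-1}<\bar x<\bar p_m<\dots<\bar p_d. \tag{10}$$

Next we show how firms with point forecasts can implement prescribed prices. Let $v$ range over a parameter set. Suppose that target prices $p_1(v),\dots,p_K(v)$ are *separated*: there are $h>0$ and $0\le c_1<\dots<c_K<c_{K+1}=\infty$ with

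$$c_k+h\le p_k(v)\le c_{k+1}\quad\text{for all }k\text{ and }v. \tag{11}$$

A *probe of scenario $k$* is a function $v\mapsto\langle(p_k(v)-\tau)/w\rangle$ with $\tau>c_k$ and $w>0$.

Let some designated firms $i$ have constant marginal costs $\zeta_i$ and capacities $x_i(v)$. Their total output at the target price is $Y_k(v)=\sum_i\min\{x_i(v),[p_k(v)-\zeta_i]_+\}$. Put $D_k=-p_k-Y_k$ and $D_0=0$.

**Lemma 5.2.** *Suppose that for each $k$ there is a constant $e_k$ such that*

$$D_k(v)-D_{k-1}(v)+e_k=\sum_\phi\gamma_\phi\,\phi(v)\quad\text{for all }v, \tag{12}$$

*where the sum is finite, $\gamma_\phi>0$, and each $\phi$ is a probe of a scenario $k'\ge k$. Let $\alpha_k=e_1+\dots+e_k$. Then $0<\alpha_1<\dots<\alpha_K$. One can add firms with point forecasts, not depending on $v$, such that for every $v$ the designated capacities extend to a profile $x(v)$ at which the prices are $p_k(v)$ and every added firm is optimal. A term of (12) requires $\lfloor\gamma_\phi/\min(w,h)\rfloor+1$ firms.*

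*Proof.* The prices $p_k$ are positive and strictly increasing in $k$, and $Y_k$ is nonnegative and nondecreasing in $k$. So (12) gives $e_k>0$.

Consider a term $\gamma\langle(p_{k'}-\tau)/w\rangle$ in the $k$th equation, and let $n=\lfloor\gamma/\min(w,h)\rfloor+1$. Add $n$ firms with point forecast $k'$ and

$$\zeta_j=c_k,\qquad X_j=[0,\gamma/n],\qquad a_j=nw/\gamma-1>0,\qquad b_j=\tau-c_k>0.$$

In $x(v)$, give each of them the capacity $t=(\gamma/n)\phi(v)\le h$.

By (11), at the target prices such a firm produces nothing in the scenarios below $k$, and produces $t$ in the others. Summing (12), the added firms produce $D_k+\alpha_k$ in scenario $k$. Total output is thus $\alpha_k-p_k(v)$. So the target prices are the second-stage equilibrium prices.

For an added firm, $\lambda_j=p_{k'}-c_k-t$ in scenario $k'$. Condition (6) reads

$$0\in(nw/\gamma)\,t-(p_{k'}(v)-\tau)+\mathcal N_{[0,\gamma/n]}(t),$$

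and it holds at $t=(\gamma/n)\phi(v)$. □

### 5.2 Multiple equilibria with one irregular firm

**Theorem 5.3.** *Let $\mathscr P$ be irregular on $\{1,\dots,d\}$.*

(i) *There is a linear-quadratic market on the same $d$ scenarios with at least two equilibria, in which firm 1 has the set $\mathscr P$ and all other firms have point forecasts. One may take $X_j=[0,u]$ for all $j$, with any sufficiently large $u$.*

(ii) *If firm-specific upper bounds are allowed, such a market exists for every prescribed inverse demand $\alpha_k-q$ with $0<\alpha_1<\dots<\alpha_d$.*

*Proof.* Firm 1 has the costs of Lemma 5.1 and is the only designated firm. Let $r^0=\bar r$. Choose $r$ near $\bar r$ as in that lemma. Obtain $r^1$ from $r$ by adding $\epsilon$ to all coordinates $k\ge m-1$, where $\epsilon$ has the sign of $R(r)-\bar x$. For small $|\epsilon|$, the number $z=R(r^1)-\bar x$ satisfies $0<\epsilon/z<1$.

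For $v\in\{0,1\}$, put

$$x_1(v)=R(r^v),\qquad p_k(v)=r^v_k/2\quad(k<m),\qquad p_k(v)=r^v_k-x_1(v)\quad(k\ge m).$$

These numbers are close to those in (10). Hence the prices are separated, $p_{m-1}<x_1<p_m$, and $D_k(v)=-r^v_k$.

As $v$ goes from 0 to 1, $p_{m-1}$ changes by $\epsilon/2$ and $p_m$ changes by $\epsilon-z$. These changes have opposite signs. Thus each of the functions $v$ and $1-v$ is a probe of scenario $m-1$ or $m$: take $\tau$ to be the smaller of the two prices and $w$ their difference.

For $k\ge m$, the difference $D_k-D_{k-1}$ is constant. For $k\le m-1$, it is a constant plus a nonnegative multiple of $v$ or of $1-v$, like any function on $\{0,1\}$. So Lemma 5.2 applies. At $x(v)$, firm 1 faces the residual intercepts $-D_k=r^v_k$, so it is also optimal. Hence $x(0)$ and $x(1)$ are distinct equilibria. All first-order conditions hold with equality, so the upper bounds can be raised freely. This proves (i).

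For (ii), multiply all prices, quantities and linear cost coefficients by a small common factor. This preserves both equilibria and makes each $e_k$ smaller than the prescribed $\alpha_k-\alpha_{k-1}$, where $\alpha_0=0$. The constant 1 is a probe of scenario $k$, with $\tau=c_k+h/2$ and $w=h/2$. Add the shortfall to both sides of (12). □

A *supermodular capacity* on a finite set $\Xi$ is a monotone set function $\nu$ with $\nu(\emptyset)=0$, $\nu(\Xi)=1$ and $\nu(A\cup B)+\nu(A\cap B)\ge\nu(A)+\nu(B)$. Its *core* is the set of distributions $P\ge\nu$. Cores are the ambiguity sets of ambiguity-averse Choquet expected utility [24].

**Corollary 5.4.** *Let $\mathscr A$ be an ambiguity set on a finite set $\Xi$ with no prescribed order. The following are equivalent.*

(a) *For every $\alpha:\Xi\to\mathbb R$, every market with inverse demand $\alpha(\xi)-q$ and deterministic costs, in which each ambiguity set is $\mathscr A$ or a singleton, has a unique equilibrium.*

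(b) *$\mathscr A$ is the core of a supermodular capacity.*

*Proof.* By Proposition 2.4 and Theorems 3.4 and 5.3, (a) holds if and only if $\mathscr A$ is regular for every total order of $\Xi$. Shapley [25] showed that the extreme points of the core of a supermodular $\nu$ are the distributions that agree with $\nu$ on all upper sets of a total order, one for each order. Hence a core is regular for every order.

Conversely, suppose that $\mathscr A$ is regular for every order, and put $\nu(A)=\min_{P\in\mathscr A}P(A)$. Given $A$ and $B$, choose an order in which $A\cap B$ and $A\cup B$ are upper sets. Its least element $P$ gives

$$\nu(A\cap B)+\nu(A\cup B)=P(A)+P(B)\ge\nu(A)+\nu(B).$$

So $\nu$ is supermodular. The convex set $\mathscr A$ lies in the core of $\nu$ and contains all its extreme points. □

### 5.3 Hardness with two irregular firms

We use the following result, which strengthens a theorem of Mehta [19]. For the class PPAD, see [22].

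**Proposition 5.5** (Deligkas, Fearnley and Savani [5, Theorem 3.6]). *Let $F:[0,1]^2\to[0,1]^2$ be given by a circuit whose gates are rational constants in $[0,1]$, $\langle s+t\rangle$, $\langle s-t\rangle$, and $\langle cs\rangle$ for rational $c\ge0$. It is PPAD-hard to find $v$ with $\|F(v)-v\|_\infty\le1/8$.*

A *copy* of $\mathscr P$ is its image under an increasing injection of $\{1,\dots,d\}$ into $\{1,\dots,K\}$.

**Theorem 5.6.** *Fix any irregular $\mathscr P$ on $\{1,\dots,d\}$. Consider linear-quadratic markets with capacity intervals $X_j$, in which two firms have copies of $\mathscr P$ and all others have point forecasts. Given such a market and $\varepsilon>0$ in binary, it is PPAD-hard to find an $\varepsilon$-equilibrium. If $\mathscr P$ is tractable, the problem is PPAD-complete.*

*Proof.* The capacities of the two irregular firms encode $v$. The other firms evaluate the circuit downward through the scenarios. The irregular firms then read the result from the lowest scenarios.

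*Step 1: constants.* Choose a rational $\omega>0$ such that consecutive terms of (10) differ by more than $12\omega$. By Lemma 5.1 and continuity, we can choose rational $a,b>0$, rational vectors $r^0,r^1$ near $\bar r$ that agree for $k\ge m-1$, and a rational $x_0$ near $\bar x$, such that $R(r^0)<x_0<R(r^1)$. There is then a rational $\delta>0$ with

$$\|r-r^0\|_\infty\le\delta\ \Rightarrow\ R(r)<x_0,\qquad\|r-r^1\|_\infty\le\delta\ \Rightarrow\ R(r)>x_0+\delta. \tag{13}$$

For $s\in[0,1]$, put

$$p^\circ_k(s)=\tfrac12\big((1-s)r^0_k+sr^1_k\big)\quad(k<m),\qquad p^\circ_k=r^0_k-x_0\quad(k\ge m).$$

We make the choices close enough that $|p^\circ_k(s)-p^\circ_k(0)|\le\omega$ and that consecutive terms of

$$0,\ p^\circ_1(0),\dots,p^\circ_{m-1}(0),\ x_0,\ p^\circ_m,\dots,p^\circ_d$$

increase by at least $12\omega$. All these constants depend only on $\mathscr P$.

*Step 2: the circuit.* Replace each multiplication by a large constant with one multiplication by a constant at most 1, followed by repeated doubling. Append the gates

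$$s_i=\big\langle\tfrac12+4(F_i(v)-v_i)\big\rangle,\qquad i=1,2.$$

The circuit now has inputs $v_1,v_2$ and signals $v_i=\langle L_i\rangle$ for $i=3,\dots,J$. Each $L_i$ is an affine function of at most two earlier signals, with coefficients at most 4 in absolute value. Put $\sigma=\min(\omega,\delta)/(100J)$.

*Step 3: target prices.* The designated firms 1 and 2 have investment cost $\frac12at^2+bt$ and marginal costs $\zeta_1=0$ and $\zeta_2=4\omega$. Let $X_i=[x_0,x_0+18\sigma]$ and $x_i(v)=x_0+18\sigma v_i$. The scenarios are numbered by increasing price and fall into five blocks, listed from the top.

| Scenarios | Target price |
|---|---|
| high: $(i,k)$ with $i=1,2$ and $k\ge m$ | $\zeta_i+p^\circ_k-6\sigma(v_1+2v_2)$ |
| $\mathsf B$ | $x_0+2\omega+3\sigma(v_2-v_1)$ |
| $\mathsf A$ | $x_0-\omega+2\sigma(2v_1+v_2)$ |
| two for each gate $i=3,\dots,J$ | $x_0-2\omega-\frac{2i-1}{2J}\omega+\sigma L_i$ and $x_0-2\omega-\frac{2i}{2J}\omega-\sigma L_i$ |
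| low: $(i,k)$ with $i=1,2$ and $k<m$ | $\zeta_i+p^\circ_k(s_i)$ |

Firm $i$ has a copy of $\mathscr P$ on the scenarios $(i,1),\dots,(i,d)$.

Each low price lies within $\omega$ of its value at $s_i=0$. Every other price lies within $18\sigma$ of its displayed constant part. These windows are more than $\sigma$ apart. So (11) holds with $h=\sigma$ and with each $c_k$ placed $\sigma$ below its window.

In $\mathsf A$ and all lower scenarios, both designated firms produce a positive amount below capacity, and $D=4\omega-3p$. In $\mathsf B$, only firm 1 is at capacity, and $D=4\omega-2p-x_1$. In the high scenarios both are at capacity, and $D=-p-x_1-x_2$. Substitution gives

$$D=\text{const}-12\sigma v_1-6\sigma v_2$$

in $\mathsf A$, in $\mathsf B$, and in every high scenario. Hence (12) holds with an empty sum for all scenarios above $\mathsf A$.

*Step 4: the remaining equations (12).* Call a signal *available at $k$* if both it and its negative are, up to additive constants, nonnegative combinations of probes of scenarios $k'\ge k$.

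Probes with $w=36\sigma$ that cover the windows of $\mathsf A$, $\mathsf B$ and a high scenario give the forms

$$2v_1+v_2,\qquad v_2-v_1,\qquad-v_1-2v_2,$$

up to positive factors and additive constants. These forms span a plane and sum to zero, so every linear form in $(v_1,v_2)$ is a nonnegative combination of them. Thus $v_1$ and $v_2$ are available at $\mathsf A$ and below.

For $i\ge3$, the functions $v_i=\langle L_i\rangle$ and $1-v_i=\langle1-L_i\rangle$ are probes, with $w=\sigma$, of the two scenarios of gate $i$. So $v_i$ is available at the lower of these two scenarios and below.

For $k\le\mathsf A$, the difference $D_k-D_{k-1}$ is affine in the signals that occur in $p_k$ and, if $k>1$, in $p_{k-1}$. Each of these is an input, or a gate whose two scenarios lie strictly above the scenario in which it occurs. It is therefore available at $k$, and (12) holds.

There are $O(J)$ terms, each of weight $O(1)$, and $\min(w,h)=\sigma$ is of order $1/J$. Lemma 5.2 thus produces a market of polynomial length $\mathcal L$ in polynomial time, together with profiles $x(v)$.

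At $x(v)$, the residual intercept of firm $i$, net of its marginal cost, is $p-\zeta_i+y_i$. In scenario $(i,k)$ it equals $(1-s_i)r^0_k+s_ir^1_k$ if $k<m$. If $k\ge m$, it is within $12\sigma\le\delta/2$ of $r^0_k=r^1_k$.

*Step 5: decoding.* Let $x$ be an $\varepsilon$-equilibrium, and define $v$ by $x_i=x_0+18\sigma v_i$ for $i=1,2$. By strong concavity, each $x_j$ is within $\sqrt{2\varepsilon/a_j}$ of the maximizer $t_j$ of $\Theta_j(\cdot;x)$ on $X_j$.

For $j\ge3$, the derivative $\Theta_j'(\cdot;x)$ is $(2+a_j)$-Lipschitz. Add $\Theta_j'(x_j;x)-\Theta_j'(t_j;x)$ to $b_j$. If $t_j$ is an endpoint of $X_j$, move that endpoint to $x_j$. After this change, $x_j$ is exactly optimal.

Now fix the capacities of firms 1 and 2 at $x_1$ and $x_2$, and give them any singleton sets. Then $x$ is the equilibrium for the changed data, and $x(v)$ is the equilibrium for the original data. By Lemma 4.3,

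$$\|x-x(v)\|_\infty\le2^{\mathrm{poly}(\mathcal L)}\sqrt\varepsilon .$$

Second-stage outputs are Lipschitz in $x$. We can therefore choose $\varepsilon=2^{-\mathrm{poly}(\mathcal L)}$ such that the residual intercepts at $x$ and $x(v)$ differ by at most $\delta/2$, and such that $\sqrt{2\varepsilon/a}<18\sigma/8$.

Suppose that $F_i(v)-v_i\ge1/8$. Then $s_i=1$, so the net residual intercepts of firm $i$ at $x$ are within $\delta$ of $r^1$. By (13), $t_i$ is the right endpoint of $X_i$. Hence $v_i>7/8$, which contradicts $F_i(v)\le1$. In the same way, $F_i(v)-v_i\le-1/8$ gives $s_i=0$ and $v_i<1/8$, which contradicts $F_i(v)\ge0$. Thus $\|F(v)-v\|_\infty<1/8$, and Proposition 5.5 gives hardness.

*Step 6: membership.* Let $\mathscr P$ be tractable. As in the proof of Theorem 4.4, the best-response map $X\to X$ is $\frac12$-Hölder with constant $2^{\mathrm{poly}(\mathcal L)}$ and can be evaluated to any precision in polynomial time. A point that it moves by at most $\varepsilon2^{-\mathrm{poly}(\mathcal L)}$ is an $\varepsilon$-equilibrium. Interpolating approximate values on a fine grid reduces the search for such a point to the approximate Brouwer problem, which is in PPAD [8, 22]. □

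**Corollary 5.7.** *Fix $\rho>0$. The hardness in Theorem 5.6 holds when every firm uses the KL ball of radius $\rho$ around its own nominal distribution, and each nominal distribution has at most three atoms.*

*Proof.* A KL ball contains only distributions carried by the nominal support. A point forecast is therefore a KL ball. For the two remaining firms, use three atoms of which the lowest has mass below $e^{-\rho}$, and apply Remark 2.2. □

**Remark 5.1.** In Theorem 5.6, the point forecasts can be replaced by CVaR sets around one common distribution with full support. Take $P_0(k)$ proportional to $M^k$. The CVaR set of level $P_0(\{1,\dots,k'\})$ has a least element within total variation $1/M$ of the Dirac measure at $k'$. In these markets, $Q_j(t;x,k)$ is nondecreasing in $k$ for every $t$, because the residual intercept $p+y_j$ is. For suitable $M=2^{\mathrm{poly}(\mathcal L)}$, the replacement therefore changes every objective by at most $\varepsilon/4$. An $\varepsilon/2$-equilibrium of the new market is then an $\varepsilon$-equilibrium of the old one.

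## 6 Conclusion

For two-stage distributionally robust Cournot–Nash competition with ordered scenarios, the decisive property of an ambiguity set is whether it has a stochastically least element. If all sets have one, the equilibrium is unique, stable under discretization, and found by a one-dimensional search. On finitely many scenarios, every other set permits multiple equilibria when one firm holds it, and makes computation PPAD-hard when two firms hold copies of it.

The hardness proof uses capacity bounds, exponentially small $\varepsilon$, and different ambiguity sets for different firms. We do not know whether the problem remains hard for inverse-polynomial $\varepsilon$, or when all firms use KL balls around a common nominal distribution. For unordered scenarios, regularity alone does not give uniqueness (Example A.2).

## A Examples

**Example A.1** (The variational inequality (6) need not be monotone). Take two scenarios with inverse demands $30-q$ and $100-q$, and linear investment costs. There are three groups of seven firms. Their marginal costs are $0$, $0$ and $40$, and their point forecasts are $1$, $2$ and $2$.

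Suppose that all capacities are near 1. The first two groups are then at capacity in both scenarios. The third is idle in scenario 1 and at capacity in scenario 2. Perturb the capacities in the direction that equals $1$, $-2$ and $1$ on the three groups. Total output changes by $-7$ in scenario 1 and by $0$ in scenario 2. The quadratic form of the Jacobian of $(\theta_j'-\mathbb E_{P_j}[\lambda_j])_j$ in this direction is $7(1+4+1)-49=-7<0$.

**Example A.2** (The order cannot be dropped). Let $p=2-q$, $\theta_j(t)=t$ and $X_j=[0,1]$. There are four scenarios and four firms, paired as $\{1,2\}$ and $\{3,4\}$. Firm $j$ has point forecast $j$. In scenario $j$, the partner of firm $j$ has marginal cost 2 and the other firms have marginal cost 0.

At $x=(\frac12,\frac12,0,0)$, every firm has shadow price 1 in its own scenario. So this profile is an equilibrium. By symmetry, so is $(0,0,\frac12,\frac12)$.

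**Example A.3** (Identical irregular firms). Consider two firms with zero production cost, $\theta_j(t)=3t$ and $X_j=[0,10]$. The inverse demand is $\alpha_k-q$ with $\alpha=(9,17,22)$. Both firms use the segment joining $P=(0,1,0)$ and $P'=(\frac12,0,\frac12)$.

At $x=(4,6)$ the prices are $(3,7,12)$. Firm 1 earns $(9,28,48)$, so its unique worst case is $P$, and its expected shadow price is $7-4=3$. Firm 2 earns $(9,42,72)$, so its unique worst case is $P'$, and its expected shadow price is $(12-6)/2=3$. Hence $(4,6)$ and $(6,4)$ are both equilibria. With a common regular set, Theorem 3.4 would force a single, symmetric equilibrium.
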